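# Analysis of the edge exchange chain on spanning trees: relaxation time $n^{3/2+o(1)}$ on balanced expanders of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Markov chain on spanning trees which proposes to exchange a random tree edge for a random edge of the graph. For expanders on $n$ vertices the known results bound its relaxation time and its mixing time by $n^{2}$, up to logarithmic factors. We consider simple graphs with a two-sided spectral gap, a bounded ratio of degrees, and minimum degree $d$ above a constant. We show that the relaxation time is at most $n^{3/2+O(1/d)}$ and at least $n^{3/2}$, up to logarithmic factors. The same bounds hold for the mixing time from a typical starting tree. From the worst starting tree we obtain $O(n^2\log\log n)$ when $d\ge\log n$. The proof uses a multicommodity flow that simulates exchanges across small cuts by exchanges across large cuts.

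**Keywords:** spanning trees, Markov chain, mixing time, multicommodity flow, expanders, log Sobolev inequality

## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n$ vertices and $m$ edges, and let $\pi$ be the uniform distribution on its set $\Omega$ of spanning trees. A basic way to sample from $\pi$ is the edge exchange chain $\mathfrak M_s(G)$. In state $X$ it draws $e\in X$ and $h\in E$ uniformly. If $X-e+h$ is a spanning tree, it moves there with probability $\frac12$.

We write $P_s$ for the transition matrix and $\tau_{\rm rel}$ for the relaxation time, the inverse of the spectral gap. Let $\tau_X(\varepsilon)$ be the first time at which the chain started in $X$ is within total variation distance $\varepsilon$ of $\pi$, and put $\tau_s(\varepsilon)=\max_X\tau_X(\varepsilon)$.

Fehrenbach and Rüschendorf (2005, Theorem 3.3) proved by a multicommodity flow that

$$\tau_s(\varepsilon)\le 2n^2m\,(n\log m+\log\varepsilon^{-1}),\tag{1.1}$$

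which matches the order obtained by Feder and Mihail (1992). Jerrum and Son (2002) showed $\tau_s(1/4)=O(nm\log n)$. This order is attained by a path with doubled edges, so an improvement in order must use the structure of $G$.

Such improvements follow from the work on log-concave polynomials by Anari, Liu, Oveis Gharan, and Vinzant (2019) and Cryan, Guo, and Mousa (2021). Ercan (2026) gives sharp functional inequalities for the exchange graphs of all matroids. His Corollary 10.14 yields

$$\tau_{\rm rel}\le \frac{2m(n-1)}{\max\{\text{girth},\ \text{edge connectivity}\}}.\tag{1.2}$$

For expanders these results give $\tau_{\rm rel}=O(n^2)$ and $\tau_s(1/4)=O(n^2\log n)$. Large girth gains at most a logarithmic factor.

We improve these bounds for simple graphs with a two-sided spectral gap, a bounded ratio of degrees, and sufficiently large minimum degree $d$ (Definition 2.2). Put

$$M=C\,n^{C/d}(\log n)^{13},\tag{1.3}$$

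where the constants $c,C$ depend only on the gap and the ratio. We prove

$$c\,n^{3/2}/\log n\ \le\ \tau_{\rm rel}\ \le\ Mn^{3/2},\tag{1.4}$$

and in place of (1.1),

$$\tau_s(\varepsilon)\le Cn^2\log^2n+Mn^{3/2}\log\varepsilon^{-1}.\tag{1.5}$$

Only very few starting trees can need the quadratic term. For every $H\ge\log n$, all but a fraction $\mathrm e^{-H}$ of the trees $X$ satisfy

$$\tau_X(1/n)\le Mn^{3/2}\sqrt H.\tag{1.6}$$

We also show $\tau_s(1/4)\le Cn^2(\log\log n+d^{-1}\log n)$.

The gain in (1.4) is polynomial already for large constant $d$. The exponent $3/2$ is exact when $d\to\infty$, and for $d\ge\log n$ the two sides of (1.4) differ by a power of $\log n$. The exponent $2$ in (1.5) cannot be lowered on this class of graphs.

The earlier bounds use only the size of the smallest cut or cycle. However, a random spanning tree of an expander has paths of length about $\sqrt n$ (Aldous (1990); Michaeli, Nachmias, and Shalev (2021)). The edges on these paths define large cuts and are exchanged very quickly. To perform a slow exchange we move a large cut to its location, and perform the exchange there.

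Moving a facilitating structure to a blocked site is a familiar idea for kinetically constrained models (Cancrini, Martinelli, Roberto, and Toninelli (2008)). Redirecting tree edges along a random walk goes back to Broder (1989) and Aldous (1990). As in the proof of (1.1), the congestion is bounded by a coding.

Section 2 expresses the chain in terms of forests with two components. Section 3 contains estimates for random walks and random trees. The flow is constructed in section 4, and the mixing bounds are derived in section 5.

## 2 Markov chain on spanning trees and 2-forests

The matrix $P_s$ is symmetric, its diagonal entries are at least $\frac12$, and every exchange has probability $1/N$ with $N=2m(n-1)$. Put $\mathcal E(f)=\langle f,(I-P_s)f\rangle_\pi$, so that $\tau_{\rm rel}=\max_f\operatorname{Var}(f)/\mathcal E(f)$. For $g\ge0$ let $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. The underlying measure is $\pi$ unless another is indicated.

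For $Z\subset V$ let $\partial Z$ be the set of edges leaving $Z$. A *2-forest* is a spanning forest $S$ with two components. We write $\|S\|$ for the number of vertices of its smaller component, $\partial S$ for the set of edges between the components, and $k(S)=|\partial S|$. For $f:\Omega\to\mathbb R$ define

$$f(S)=\frac1{k(S)}\sum_{h\in\partial S}f(S+h),\qquad \mathcal V(S)=\sum_{h\in\partial S}\big(f(S+h)-f(S)\big)^2 .$$

Two neighbouring trees contain exactly one common 2-forest. Hence

$$\mathcal E(f)=\frac1{N|\Omega|}\sum_S k(S)\,\mathcal V(S).\tag{2.1}$$

We use the following case of the entropy contraction of Cryan, Guo, and Mousa (2021, Lemma 11 of the arXiv version).

**Theorem 2.1** *Let $\pi'(S)=k(S)/((n-1)|\Omega|)$. Every $g:\Omega\to[0,\infty)$, extended to 2-forests by averaging, satisfies*
$$\operatorname{Ent}_{\pi'}(g)\le\Big(1-\frac1{n-1}\Big)\operatorname{Ent}(g).$$

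Let $Q$ be the transition matrix of simple random walk on $G$, and let $\rho(x)=\deg(x)/2m$ be its stationary distribution.

**Definition 2.2** *Let $\frac12\le\lambda<1\le\kappa$. A simple connected graph of minimum degree $d$ is a $(\lambda,\kappa)$-expander if its degrees are at most $\kappa d$ and all eigenvalues of $Q$ other than $1$ lie in $[-\lambda,\lambda]$.*

Examples are complete graphs, non-bipartite Ramanujan graphs and, with high probability, random regular graphs.

From now on $G$ is a $(\lambda,\kappa)$-expander with $d\ge d_0$, where $d_0=d_0(\lambda,\kappa)$ is sufficiently large. In particular $n>d$ is large. The positive constants $c,C$ depend only on $\lambda,\kappa$ and may change from line to line. The spectral gap gives

$$|\partial Z|\ge cd\,|Z|\qquad\text{for }|Z|\le n/2.\tag{2.2}$$

**Proposition 2.3** *For all $f$ and all $g\ge0$:*

*(a) $\sum_S\|S\|\,\mathcal V(S)\le Cn^2|\Omega|\,\mathcal E(f)$;*

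*(b) $|\Omega|\operatorname{Ent}(f^2)\le C\log n\sum_S\mathcal V(S)$;*

*(c) $\operatorname{Ent}(P_sg)\le(1-c/n^2)\operatorname{Ent}(g)$.*

**Proof:** Part (a) follows from (2.1), (2.2) and $N\le\kappa dn^2$.

Let $\operatorname{Ent}_S$ refer to the uniform distribution on the trees containing $S$. Theorem 2.1 and the chain rule for entropy give
$$|\Omega|\operatorname{Ent}(f^2)\le\sum_Sk(S)\operatorname{Ent}_S(f^2).$$
The uniform distribution on $k\ge2$ points satisfies $\operatorname{Ent}(f^2)\le C\log k\operatorname{Var}(f)$ (Diaconis and Saloff-Coste (1996, Theorem A.1)). This proves (b).

Let $P'g(X)$ be the average of $g(X-e)$ over $e\in X$. By Theorem 2.1 and Jensen's inequality, $P'$ contracts entropy by the factor $1-1/(n-1)$. Put $p=(n-1)\min_Sk(S)/N\le\frac12$. Then $P_s\ge pP'$ entrywise, so $P_s=pP'+(1-p)P''$ with $P''$ symmetric and stochastic. Convexity of entropy gives (c), because $p/(n-1)\ge c/n^2$. □

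## 3 Random walks and spanning trees in expanders

Put $b=1+\lceil\log(2\kappa n)/\log\lambda^{-1}\rceil$, which is of order $\log n$. The spectral decomposition of $Q$ gives

$$\frac1{2\kappa n}\le Q^s(x,y)\le\frac{2\kappa}n\quad(s\ge b-1),\qquad Q^s(x,y)\le C\Big(\frac1n+\frac{\lambda^s}d\Big)\quad(s\ge1).\tag{3.1}$$

For the second bound and $s\ge2$, write $Q^s(x,y)/\rho(y)=\langle q_x,Q^{s-2}q_y\rangle_\rho$. Here $q_x=Q(x,\cdot)/\rho$ has squared norm at most $\kappa n/d$.

A *walk from $Z$* chooses a uniform edge $zy^1\in\partial Z$, with $z\in Z$, and continues as a simple random walk $y^1,\dots,y^b$. We call $y^1,\dots,y^b$ its vertices. A pair of such walks is *clean* if its $2b$ vertices are distinct and lie outside $Z$. The induction in the next proof follows the counting method of Rosenfeld (2020).

**Lemma 3.1** *If $1\le|Z|\le\sqrt n$, two independent walks from $Z$ are clean with probability at least $\theta:=c\,n^{-C/d}$.*

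**Proof:** Let $\rho_Z$ be $\rho$ conditioned on $Z$. A random walk started from $\rho_Z$ is in $Z$ at time $t$ with probability at most $\lambda^t+\rho(Z)$. A walk from $Z$ is this walk conditioned to leave $Z$ in its first step, an event of probability at least $c$ by (2.2). Thus

$$\mathbb P(y^t\in Z)\le C(\lambda^t+n^{-1/2}),\qquad \mathbb P(y^t=y)\le C(1/n+\lambda^t/d).\tag{3.2}$$

Let $p_t$ be the probability that the first $t$ vertices of both walks are all distinct and outside $Z$. We first fix a large constant $T$ and then take $d_0$ large in terms of $T$.

With probability at least $\frac12$ the walk started from $\rho_Z$ avoids $Z$ at the times $T+1,\dots,2T$. It then has a visit to $Z$ at some time $s\le T$ which is followed by $T$ steps outside $Z$. Its law at time $s$ is at most $\rho_Z$ on $Z$. Summing over $s$ therefore gives $\mathbb P(y^1,\dots,y^T\notin Z)\ge1/(2T+2)$. Any two given positions of the two walks coincide with probability at most $C/d$. Hence $p_T\ge1/(20T^2)$.

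At step $t\le b$ a walk may return to its own position of $s$ steps earlier, enter $Z$, or meet the other walk. The Markov property, (3.1) and (3.2) give

$$p_t\ge p_{t-1}-\frac Cd\sum_{s=1}^{t-1}\lambda^sp_{t-s}-r_t,\qquad r_t=Ct(\lambda^t+n^{-1/2}).\tag{3.3}$$

Let $\beta=1-CT^2/d$ with $C$ large, and let $\xi=(\lambda^{1/4}-\lambda^{1/2})/2$. We may assume $\beta\ge\lambda^{1/4}$ and $\beta^{-b}\le n^{1/4}$. By the choice of $T$ and $d_0$,

$$\sum_{T<t\le b}\beta^{T-t}r_t\le C\sum_{t>T}t\lambda^{3t/4}+Cb^2n^{-1/4}\le\xi p_T.\tag{3.4}$$

We show by induction on $t\in(T,b]$ that
$$p_t\ge\beta p_{t-1}-r_t,\qquad p_t\ge\tfrac12\beta^{t-T}p_T,\qquad p_t\ge\sqrt\lambda\,p_{t-1}.$$
The third inequality at earlier times gives $p_{t-s}\le20T^2\lambda^{-s/2}p_{t-1}$ for $1\le s<t$. Then (3.3) gives the first inequality. Iterating it and using (3.4) gives the second. Finally $r_t\le\xi\beta^{t-T}p_T\le2\xi p_{t-1}$, which gives the third. Thus $p_b\ge c\beta^b\ge cn^{-C/d}$. □

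**Definition 3.2** *Put $\eta=\theta/(16\kappa b)$. A spanning tree $X$ is $\ell$-spread if, for every path in $X$, at most $\eta n$ vertices are within $X$-distance $\ell$ of that path.*

We use the algorithm of Wilson (1996). It starts with a root and repeatedly adds a branch, namely the loop erasure of a random walk stopped on reaching the current tree. The output has law $\pi$, even if the starting vertices are chosen adaptively. Controlling a loop erasure by excluding long loops is a standard device; see Michaeli, Nachmias, and Shalev (2021).

**Lemma 3.3** *(a) For integers $D\ge b$ we have $\pi(\operatorname{diam}X\ge2D)\le n^4\exp(-cD^2/(nb))$.*

*(b) For every $H\ge\log n$ there is an integer $0\le\ell\le\sqrt n$ with $\ell+1\ge c\,\eta^{3/2}b^{-2}\sqrt{n/H}$ such that, if $\ell\ge1$,*
$$\pi(X\text{ is not }\ell\text{-spread})\le\mathrm e^{-10H}.$$

**Proof:** By (3.1), from any starting vertex,

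$$\mathbb P(\text{the walk avoids }U\text{ for }s\text{ steps})\le\exp(-c|U|\lfloor s/b\rfloor/n).\tag{3.5}$$

(a) The tree path $\gamma$ from $x$ to $y$ is the loop erasure of a walk from $x$ stopped at $y$. The expected duration of this walk is at most $Cnb\le n^2$. Suppose $\gamma$ has length at least $2D$. At the last visit to $\gamma_D$ the current loop erasure has $D+1$ vertices, and the walk avoids them for the next $D$ steps. Apply (3.5), and sum over the time of this visit and over $x,y$.

(b) Let $C_1$ be large and put
$$D=\lceil C_1b\sqrt{nH/\eta}\,\rceil,\qquad \ell=\lfloor\eta n/(C_1bD)\rfloor .$$
Assume $\ell\ge1$. Then $D\le n$ and $K:=\lfloor D/\ell\rfloor\ge13H$.

Consider a walk from a uniform vertex, stopped at the time $\zeta$ when it hits a set $U$ with $D\le|U|\le4D$. We have $\mathbb P(\zeta\le\ell b)\le C\ell bD/n$. By (3.1) and (3.5), the probability that it visits some vertex at two times at least $b$ apart is at most
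$$\frac Cn\sum_{r\ge0}(r+1)\,\mathbb P(\zeta>r)\le\frac{Cnb^2}{D^2}.$$
If there is no such vertex, the last visits to consecutive vertices of the loop erasure are at most $b$ steps apart, and the loop erasure has length at least $\zeta/b$. So for large $C_1$ it has length at most $\ell$ with probability at most $\eta/\mathrm e$.

Fix $x,y\in V$. Run Wilson's algorithm with root $y$, first from $x$, and then from further vertices in a fixed order until the tree has at least $D$ vertices. Continue from independent uniform vertices $x_1,\dots,x_K$, and then complete the tree. The output $X$ is independent of the $x_i$.

Suppose $\operatorname{diam}X<2D$ and all $x_i$ are within distance $\ell$ of the path from $x$ to $y$. Then each of their $K$ branches has length at most $\ell$, and is added to a tree with between $D$ and $4D$ vertices. This has probability at most $(\eta/\mathrm e)^K$. On the other hand, given a tree with more than $\eta n$ vertices within distance $\ell$ of that path, all $x_i$ are among them with probability at least $\eta^K$. Such trees of diameter less than $2D$ therefore have measure at most $\mathrm e^{-K}$.

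Summing over $x,y$ and using (a) gives the bound $n^2\mathrm e^{-13H}+n^4\mathrm e^{-15H}\le\mathrm e^{-10H}$. □

## 4 A multicommodity flow through large cuts

The flow lives on the bipartite graph which joins each 2-forest $S$ to the trees $S+h$, $h\in\partial S$. We call its edges *incidences* and denote them by $(S,h)$.

We begin with a deterministic construction. Let $F$ be a forest in $G$ on a vertex set $V'\subset V$, with two components rooted at $u$ and $v$. Call the component of $u$ *red* and the other one *blue*. A *flip* replaces the parent of a non-root vertex by one of its neighbours of the opposite colour. Exactly this vertex and its descendants change colour. The inverse of a flip is again a flip.

Let $w_0,\dots,w_t\in V'$ be distinct and let $0\le j<t$. Assume that $w_sw_{s+1}\in E$ for all $s\ne j$. We call the pair $(w_j,w_{j+1})$ the *gap*. Assume also that

$$w_0\text{ is red, }w_t\text{ is blue, and no }w_s\text{ is a proper ancestor of }w_0\text{ or }w_t.\tag{4.1}$$

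Our aim is to give the two ends of the gap different colours.

For $0\le i\le j$ let $F_{i,t}$ arise from $F$ by making $w_{s-1}$ the parent of $w_s$ for $1\le s\le i$. By (4.1) this is a forest with the same roots. For $r=t-1,\dots,i+1$ obtain $F_{i,r}$ from $F_{i,r+1}$ as follows:

1. If $w_r$ is blue, change nothing.
2. If $w_r$ is red and $r\ne j$, flip $w_r$ to the parent $w_{r+1}$.
3. If $w_r$ is red and $r=j$, stop and leave the remaining forests undefined.

We call this sequence *row $i$*. In $F_{i,r}$ the vertices $w_0,\dots,w_i$ are red and $w_r,\dots,w_t$ are blue. Let $i^*$ be the least $i$ for which $w_j$ is red in $F_{i,j+1}$. It exists, since $i=j$ has this property. Put $F^*=F_{i^*,j+1}$. In $F^*$ the vertex $w_j$ is red and $w_{j+1}$ is blue.

**Lemma 4.1** *$F$ is joined to $F^*$ by at most $t^2$ flips, passing only through forests $F_{i,r}$. If one of these flips or its inverse starts at $F_{i,r}$, the edge it adds is one of the following:*

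*(a) $w_iw_{i+1}$ or $w_{r-1}w_r$, and this pair is not the gap;*

*(b) the edge from $w_r$ to its parent in $F$, where $w_r$ was flipped in row $i$;*

*(c) the edge from $w_i$ to its parent in $F$, where $i\ge1$.*

**Proof:** A flip within a row has type (a), and its inverse has type (b). Since $F=F_{0,t}$, it remains to join row $i$ to row $i+1$ for $i<i^*$.

Such a row $i$ is defined down to $F_{i,i+1}$. Let $r$ be the largest index for which $w_{i+1}$ is blue in $F_{i,r}$. The two rows begin with forests that can differ only in the parent of $w_{i+1}$. As long as $w_{i+1}$ is red in row $i$, the colourings in the two rows agree, so the rows make the same changes. Hence flipping $w_{i+1}$ to the parent $w_i$ takes $F_{i,r}$ to $F_{i+1,\max\{r,i+2\}}$.

This flip has type (a). Its inverse has type (c) if $r\ge i+2$ and type (a) if $r=i+1$. There are at most $t^2$ index pairs $(i,r)$, which bounds the length. □

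**Construction of the multicommodity flow:** Fix an integer $1\le\ell\le\sqrt n$. Let $\mathcal S$ be the set of 2-forests $S$ with $\|S\|\le\ell$ that are contained in some $\ell$-spread tree. For $S\in\mathcal S$ let $Z$ be the vertex set of the smaller component. Let $R$ be the other component, which is a tree on $V'=V\setminus Z$.

A *plan* for $S$ consists of two walks $W_1,W_2$ from $Z$, vertices $u,v$ and an edge $a$, such that:

- (P1) The pair $W_1,W_2$ is clean, and $v\in V'$.
- (P2) In $R$, the vertex set of $W_2$ is at least as close to $v$ as that of $W_1$.
- (P3) The last vertex of $W_1$ has $R$-distance more than $\ell$ from the subtree of $R$ spanned by $v$ and the vertices of $W_2$.
- (P4) The edge $a$ is one of the first $\ell$ edges of the $R$-path from the last vertex of $W_1$ to $v$. The vertex $u$ lies in the vertex set $A$ of the component of $R-a$ not containing $v$.

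The *weight* of the plan is $\mathbb P(W_1)\mathbb P(W_2)/(n|A|)$.

Given a plan, root $F=R-a$ at $u$ and $v$. By (P3) and (P4), all vertices of $W_2$ are blue. Let $w_0$ be a red vertex of $W_1$ closest to $u$, and let $w_t$ be a vertex of $W_2$ closest to $v$, with ties broken by a fixed rule. Let $w_0,\dots,w_j$ follow $W_1$ backwards to its first vertex, and let $w_{j+1},\dots,w_t$ follow $W_2$ from its first vertex. The initial edges of the walks are $h_1=z_1w_j$ and $h_2=z_2w_{j+1}$, with $z_1,z_2\in Z$. Condition (4.1) holds by these choices and (P2), so Lemma 4.1 applies.

For a rooted forest $F'$ on $V'$ as above and $g\in\partial Z$, let $F'[g]$ be the 2-forest obtained by attaching the smaller component of $S$ to $F'$ through $g$. A flip $F'\to F''$ which adds the edge $h$ gives a path of two incidences from $F'[g]$ through the tree $F'[g]+h$ to $F''[g]$. If the ends of $g,g'\in\partial Z$ in $V'$ have different colours, there is also a path of two incidences from $F'[g]$ through $F'[g]+g'$ to $F'[g']$.

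For each $e\in\partial Z$ we send the weight of the plan along the following *route*:

1. Go from the tree $S+e$ to $F[e]=S+e-a$.
2. Follow the flips of Lemma 4.1 to $F^*[e]$.
3. If the end of $e$ in $V'$ is blue in $F^*$, go to $F^*[h_1]$. If it is red, go to $F^*[h_2]$ and then to $F^*[h_1]$.

A route has length at most $Cb^2$. Its end $F^*[h_1]$ does not depend on $e$.

**Lemma 4.2** *The plans for any $S\in\mathcal S$ have total weight at least $\theta\ell/8$.*

**Proof:** The total weight is $\ell$ times the probability of (P1)–(P3) for independent walks and a uniform $v\in V$. By Lemma 3.1 and symmetry, (P1) and (P2) hold with probability at least $\theta/4$.

Fix $v$ and $W_2$ inside $V'$. The subtree in (P3) is a union of $b$ paths of an $\ell$-spread tree, so at most $b\eta n$ vertices are within distance $\ell$ of it. By (3.1), $W_1$ ends at one of them with probability at most $2\kappa b\eta=\theta/8$. □

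The *load* of an incidence is the total weight sent through it, summed over all $S\in\mathcal S$, all $e$ and all plans, and counted with multiplicity.

**Lemma 4.3** *Every incidence $(S',h)$ has load at most $C\|S'\|\log^5n$.*

**Proof:** *Part 1 of the routes.* Here $a=h$ and $S+e=S'+h$, which leaves fewer than $n$ choices for $(S,e)$. Let $A'$ and $B'$ be the red and the blue component of $S'$; there are two ways to name them. The walk $W_1$ ends in $A'$ with probability at most $2\kappa|A'|/n$, and $v$ must lie in $B'$. The load from this part is at most $4\kappa|A'||B'|/n\le C\|S'\|$.

*Reduction for parts 2 and 3.* Fix the roots $u,v$ of $S'$, for which there are at most $2n\|S'\|$ choices. Fix also the indices $j,t,i,r$ of the current forest, the role of $h$ in the route, and an orientation of $h$. For these there are at most $Cb^4$ choices.

Call $(Z,e,h_1,h_2,w_0,\dots,w_t,F)$ the *record* of the route. Together with $S'$ and $a$ it determines $S$. The set $A$ is the red part of $F$, so there are at most $\kappa d|A|$ choices for $a$. We sum over $a$ and over the unused ends of the two walks. The routes with a given record then have total weight at most $(\kappa d/n)\,\omega$, where

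$$\omega=\frac1{|\partial Z|^2}\prod_{s=1}^{t-1}\frac1{\deg w_s}.$$

It therefore suffices to prove that the records compatible with our choices satisfy

$$\sum\omega\le\frac{C\log n}d.\tag{4.2}$$

In the rooted forest $S'=F_{i,r}[g]$, the set $Z$ consists of one vertex and its descendants, and $g$ joins this vertex to its parent. So $Z$ determines $g$. Moreover, the possible sets $Z$ containing a given vertex $z$ are nested. By (2.2),

$$\sum_{Z\ni z}\frac1{|\partial Z|}\le\sum_{q\le\sqrt n}\frac C{dq}\le\frac{C\log n}d.\tag{4.3}$$

*Coding for part 2.* Here $g=e$. We code the record by one neighbour $\sigma_s$ of each $w_s$, $0<s<t$:

- For $s\le i$, let $\sigma_s$ be the parent of $w_s$ in $F$.
- For $i<s<r$, let $\sigma_s$ be whichever of $w_{s-1},w_{s+1}$ lies farther from $h$ along the sequence. In types (b) and (c) we regard $h$ as located at $w_r$ and $w_i$, respectively.
- For $s\ge r$, let $\sigma_s$ be the parent of $w_s$ in $F$ if $w_s$ was flipped in row $i$. Otherwise let $\sigma_s=w_{s+1}$.

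We make two modifications. First, in type (b) the edge $h$ already reveals $\sigma_r$, so we store $w_{r-1}$ in its place. In type (c) we likewise store $w_{i+1}$ in place of $\sigma_i$. Second, exactly one stored symbol now points across the gap. If it belongs to $w_j$, we store $z_1$ instead and append $Z$ and $h_2$. If it belongs to $w_{j+1}$, we store $z_2$ instead and append $Z$ and $h_1$. In both cases the other end of the gap can be read off.

The code determines the record. Starting from $h$, we first read off $w_i,\dots,w_r$. Next we undo row $i$ for $s=r,\dots,t-1$. At $s=j$ nothing was changed. For $s\ne j$ the colour of $\sigma_s$ in $F_{i,s}[e]$ tells us what happened:

- If $w_s$ was flipped, its former parent $\sigma_s$ is red. Then $w_{s+1}$ is the present parent of $w_s$, and we restore the former one.
- If $w_s$ was not flipped, then $\sigma_s=w_{s+1}$ is blue.

This recovers $F_{i,t}[e]$. Finally $w_{i-1},\dots,w_0$ are the successive ancestors of $w_i$, and $\sigma_i,\dots,\sigma_1$ restore $F$.

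Each symbol is read at a moment when its vertex $w_s$ is known. The sum over its at most $\deg w_s$ values thus cancels the factor $1/\deg w_s$ in $\omega$. The sum over the appended edge cancels one factor $1/|\partial Z|$. The set $Z$ contains the vertex stored just before it, so (4.3) gives (4.2).

*Coding for part 3.* Here $S'=F^*[g]$, and $g$ and $h$ are two specified members of the list $e,h_1,h_2$. The set $Z$ contains a specified end of $h$ and determines $g$. The third member of the list has at most $|\partial Z|$ values. These choices determine $w_j$ and $w_{j+1}$. We code the rest of the record as in type (a), starting from the gap instead of from $h$. Again (4.3) gives (4.2). □

The flow yields a weak log Sobolev inequality, of the kind studied by Cattiaux, Gentil, and Guillin (2007).

**Theorem 4.4** *Put $M_0=Cn^{C/d}\log^{12}n$. For every $H\ge\log n$ there is a set $\mathcal B\subset\Omega$ with $\pi(\mathcal B)\le\mathrm e^{-10H}$ such that, for all $f$,*

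$$\operatorname{Ent}(f^2)\le M_0\,n^{3/2}\sqrt H\;\mathcal E(f)+n^2\,\mathbb E[f^21_{\mathcal B}].\tag{4.4}$$

**Proof:** Take $\ell$ from Lemma 3.3(b). Suppose first that $\ell\ge1$, and let $\mathcal B$ be the set of trees that are not $\ell$-spread.

The mean minimizes the sum of squared deviations. So for $S\in\mathcal S$ and every plan,
$$\mathcal V(S)\le\sum_{e\in\partial S}\big(f(S+e)-f(F^*[h_1])\big)^2 .$$
Apply the Cauchy–Schwarz inequality along each route, and sum with the weights of the plans. Lemmas 4.2 and 4.3 give
$$\frac{\theta\ell}8\sum_{S\in\mathcal S}\mathcal V(S)\le C\log^7n\sum_{S'}\|S'\|\,\mathcal V(S').$$

If $\|S\|>\ell$, then $\mathcal V(S)\le\|S\|\mathcal V(S)/\ell$. Every remaining $S\notin\mathcal S$ is contained only in trees of $\mathcal B$. The sum of $\mathcal V(S)$ over these $S$ is at most $n\sum_{X\in\mathcal B}f(X)^2$. Proposition 2.3(a) and (b) now give
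$$\operatorname{Ent}(f^2)\le\frac{Cn^2\log^8n}{\theta(\ell+1)}\,\mathcal E(f)+n^2\,\mathbb E[f^21_{\mathcal B}].$$
If $\ell=0$, this inequality follows directly from Proposition 2.3 with $\mathcal B=\emptyset$. The lower bound on $\ell+1$ in Lemma 3.3(b) completes the proof. □

## 5 Bounding the mixing time of $\mathfrak M_s$

We can now prove the main result. The truncation in part (a) is the standard measure–capacity argument; see Barthe and Roberto (2003). The one-step entropy estimate in part (c) is as in Miclo (1997).

**Theorem 5.1** *Let $G$ be a $(\lambda,\kappa)$-expander of minimum degree $d\ge d_0(\lambda,\kappa)$, and let $M$ be given by (1.3). Then:*

*(a) $\tau_{\rm rel}\le Mn^{3/2}$.*

*(b) $\tau_s(\varepsilon)\le Cn^2\log^2n+Mn^{3/2}\log\varepsilon^{-1}$ for all $\varepsilon\in(0,1)$.*

*(c) For every $H\ge\log n$, all but a fraction $\mathrm e^{-H}$ of the trees $X$ satisfy $\tau_X(1/n)\le Mn^{3/2}\sqrt H$.*

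*(d) $\tau_s(1/4)\le Cn^2(\log\log n+d^{-1}\log n)$.*

**Proof:** We take $M$ to be a large constant times $M_0\log n$. By the choice of $d_0$ we may assume $M\le n^{1/4}$.

(a) Let $f\ge0$ with $\pi(f>0)\le\frac12$. For $i\in\mathbb Z$ put
$$f_i=\min\{1,(2^{-i}f-1)_+\},\qquad \mathcal A_i=\{f>2^{i+1}\}.$$
Then $f=\sum_i2^if_i$. Along any transition the increments of the $f_i$ have the same sign, so $\sum_i4^i\mathcal E(f_i)\le\mathcal E(f)$.

Suppose $\mathcal A_i\ne\emptyset$, and put $L=\log(1+1/(2\pi(\mathcal A_i)))\ge\log2$. The function $\varphi=1_{\{f>0\}}+1_{\mathcal A_i}/(2\pi(\mathcal A_i))$ has mean at most $1$. The variational formula for entropy gives
$$\operatorname{Ent}(f_i^2)\ge\mathbb E[f_i^2\log\varphi]=L\,\pi(\mathcal A_i).$$
Apply (4.4) to $f_i$ with $H=L+\log n$. Its last term is at most $n^{-8}\mathrm e^{-L}\le L\pi(\mathcal A_i)/2$. Hence $\pi(\mathcal A_i)\le CM_0n^{3/2}\sqrt{\log n}\,\mathcal E(f_i)$, and
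$$\mathbb Ef^2\le\sum_i4^{i+2}\pi(\mathcal A_i)\le Mn^{3/2}\mathcal E(f).$$
For arbitrary $f$, subtract a median and apply this bound to the positive and the negative part.

(b) By Proposition 2.3, $\alpha\operatorname{Ent}(f^2)\le\mathcal E(f)$ with $\alpha=c/(n^2\log n)$. For a reversible chain with nonnegative spectrum and uniform stationary distribution, Diaconis and Saloff-Coste (1996, Corollary 3.8) give
$$\tau_s(\varepsilon)\le\frac{\log\log|\Omega|}{4\alpha}+\tau_{\rm rel}\log\frac2\varepsilon+2 .$$
Now use (a) and $\log|\Omega|\le n\log n$.

(c) Every probability measure satisfies $\operatorname{Ent}(g)\ge\operatorname{Var}(\sqrt g)$. Apply this to the rows of $P_s$. Since $P_s$ has nonnegative spectrum,

$$\operatorname{Ent}(g)-\operatorname{Ent}(P_sg)\ge\langle\sqrt g,(I-P_s^2)\sqrt g\rangle_\pi\ge\mathcal E(\sqrt g).\tag{5.1}$$

Let $\mu$ be a distribution with $\mu\le2\mathrm e^H\pi$. Put
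$$\mathcal D_t=\sum_X\mu(X)\operatorname{Ent}\big(P_s^t(X,\cdot)/\pi\big),\qquad K=M_0n^{3/2}\sqrt H.$$
Stationarity gives $\mu P_s^t(\mathcal B)\le2\mathrm e^{-9H}\le2n^{-9}$ for all $t$. By (4.4) and (5.1),
$$\mathcal D_{t+1}\le(1-1/K)\,\mathcal D_t+2n^{-7}/K .$$
Since $\mathcal D_0\le n^2$, we have $\mathcal D_t\le2n^{-2}$ for $t\ge4K\log n$. The inequalities of Pinsker and Jensen yield

$$\sum_X\mu(X)\,\|P_s^t(X,\cdot)-\pi\|_{\rm TV}\le\frac1n\qquad\text{for }t=\lfloor Mn^{3/2}\sqrt H\rfloor.\tag{5.2}$$

If the trees with $\tau_X(1/n)>t$ had measure at least $\mathrm e^{-H}$, the uniform distribution on them would contradict (5.2).

(d) Put $H=n/M^2\ge\sqrt n$, and start the chain at any tree. By Proposition 2.3(c), after $Cn^2\log M$ steps its law $\nu$ has a density $g$ with $\operatorname{Ent}(g)\le H/20$. Therefore
$$\nu(g>\mathrm e^H)\le(\operatorname{Ent}(g)+1)/H\le\tfrac18 .$$
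Let $\mu$ be $\nu$ conditioned on $\{g\le\mathrm e^H\}$. Then $\mu\le2\mathrm e^H\pi$. By (5.2), after $n^2$ further steps the distance to $\pi$ is at most $\frac18+\frac1n\le\frac14$. Finally $\log M\le C(\log\log n+d^{-1}\log n)$. □

The exponent $3/2$ cannot be lowered for any graph in this class.

**Theorem 5.2** *Under the assumptions of Theorem 5.1, $\tau_{\rm rel}\ge cn^{3/2}/\log n$. Moreover, $\tau_X(1/4)\ge cn^{3/2}/\log n$ for at least nine tenths of the trees $X$.*

**Proof:** A tree $X$ has at most $m\operatorname{diam}X$ neighbours, and Lemma 3.3(a) gives $\mathbb E\operatorname{diam}X\le C\sqrt n\log n$. So the stationary chain changes its state in a given step with probability $q\le Cn^{-1/2}\log n$.

By Kirchhoff's formula, $\pi(e\in X)$ is the effective resistance between the ends of $e$. This is at most $2/((1-\lambda)d)\le\frac18$. Hence
$$\sum_{e\in E}\operatorname{Var}(1_{\{e\in X\}})\ge\frac{n-1}2,\qquad\sum_{e\in E}\mathcal E(1_{\{e\in X\}})=q,$$
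which proves the first claim.

Let $t\le(n-1)/(400q)$. By Markov's inequality, for at least nine tenths of the starting trees $X$ the expected number of exchanges up to time $t$ is at most $(n-1)/40$. From such a start, the tree at time $t$ contains more than half of the edges of $X$ with probability at least $\frac{19}{20}$. Under $\pi$ this event has probability at most $\frac14$. □

**Remark:** Some exceptional starting trees must be allowed in Theorem 5.1(c). On the complete graph, start at the star with centre $o$ and put $K=C\log n$. While all components of $X-o$ have at most $K$ vertices, any proposed edge is inserted with probability at most $K/(n-1)$. During $n^2/(5K)$ steps, and as long as this condition holds, the inserted edges can thus be coupled to lie among a binomial number of independent uniform edges, with mean about $n/5$.

With high probability these edges form a subcritical random graph whose components have at most $K$ vertices, so the condition persists. Then $o$ still has degree at least $(n-1)/K$, while its expected degree under $\pi$ is less than $2$. Hence $\tau_s(1/4)\ge cn^2/\log n$ for the complete graph.

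We leave open whether $\tau_s(1/4)$ is polynomially smaller than $n^2$ on sparse expanders, and whether the factor $n^{C/d}$ can be removed.
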